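# The lifetime of the discrete-time Arrow-Hurwicz-Uzawa algorithm under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The discrete-time Arrow-Hurwicz-Uzawa algorithm is semiglobally, but not globally, stable. We ask how long its iterates stay in the domain of attraction when the evaluations are noisy. We treat strictly feasible convex programs with bounded Hessians and a regular minimizer, in which the cost and at least one constraint are strongly convex. Independent isotropic Gaussian noise is added to the gradient and, possibly, to the constraint values. For every stepsize $\gamma\le1$, the iterates diverge almost surely. With probability tending to one as $\gamma\to0$, both the exit from the domain of attraction and the onset of divergence take $\exp(\Theta(\gamma^{-4}))$ iterations if the constraint values are exact, and $\exp(\Theta(\gamma^{-2}))$ iterations if they are noisy. For quadratic or affine constraints observed with noise variance $\sigma_g^2>0$, both times equal $\exp\big((w^2+o(1))/(2\sigma_g^2\gamma^2)\big)$. Here $w$ is the least width of a set defined by a nonnegative combination of the constraints. For a single constraint, it is the length of the shortest axis of the feasible ellipsoid.

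**Keywords** Convex programming · Primal-dual algorithm · Domain of attraction · Large deviations

**Mathematics Subject Classification** 90C25 · 60F10 · 37N40 · 93E15

## 1 Introduction

### 1.1 Problem overview and literature review

This article concerns the long-run behavior of the iteration

$$x^{t+1}=x^t-\gamma\Big(\nabla f(x^t)+\sum_{i=1}^r\lambda_i^t\nabla g_i(x^t)+\xi^t\Big),\qquad x^0\in\mathbb R^n,\tag{1a}$$

$$\lambda^{t+1}=\max\big\{0,\ \lambda^t+\gamma\,(g(x^t)+\zeta^t)\big\},\qquad\lambda^0\in(\mathbb R_{\ge0})^r,\tag{1b}$$

where $\gamma>0$ is a constant stepsize and $\xi^t,\zeta^t$ are evaluation errors. Without errors, (1) is the Arrow-Hurwicz-Uzawa method [1] for the convex program

$$\min_{x\in\mathbb R^n}f(x)\quad\text{subj. to}\quad g_i(x)\le0,\quad i=1,\dots,r.\tag{2}$$

Bin, Notarnicola and Parisini [2] proved that the noiseless method is semiglobally exponentially stable: its domain of attraction contains any given compact set once $\gamma$ is small. They also showed that, for

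$$f(x)=x^2,\qquad g(x)=x^2-1,\tag{3}$$

every stepsize admits divergent trajectories, and they pointed out that this obstructs global robustness results. Their analysis has been extended to consensus optimization [14] and to generalized Nash equilibrium problems [10]. The obstruction comes from the discretization, since the continuous-time dynamics converges globally [4].

Persistent noise can carry the iterates out of a domain of attraction. So *how long does the semiglobal guarantee last under noise, and which features of the problem determine this time?* We have not found this question in the literature.

Work on stochastic primal-dual methods has concentrated on stability, convergence and error bounds; see [18] and, for modified algorithms, [11, 16, 17]. The classical exit theory [5, 6] concerns a fixed domain and gives times exponential in $1/\gamma$. It does not apply here, because the domain grows as $\gamma\to0$ and its boundary is absent from the limiting differential equation. The closest phenomena we know of are the divergence of Euler schemes for diffusions with superlinear drift [8, 9, 12, 15], and metastability before blow-up in a randomly perturbed partial differential equation [7].

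### 1.2 Contributions

We assume that $f$ and one constraint are strongly convex, that all Hessians are bounded, and that the usual constraint qualifications hold. The errors $\xi^t$ and $\zeta^t$ are independent isotropic Gaussians with variances $\sigma_f^2>0$ and $\sigma_g^2\ge0$. From any fixed initial condition, we prove the following.

1. *Transience:* for every $\gamma\le1$, the iterates diverge almost surely.
2. *Order of the lifetime:* with probability tending to one as $\gamma\to0$, the logarithm of the exit time has order $\gamma^{-2}$ if $\sigma_g>0$, and order $\gamma^{-4}$ if $\sigma_g=0$. The same holds for the time at which divergence begins.
3. *Exact law:* if $\sigma_g>0$ and the constraints are quadratic or affine, both logarithms are asymptotic in probability to $w^2/(2\sigma_g^2\gamma^2)$, for a width $w$ determined by the constraints alone.

The first item adapts the known mechanism for Euler schemes. The other two are the main results. For example (3), we have $w=2$, and the lifetime is $\exp\big((2+o(1))/(\sigma_g^2\gamma^2)\big)$.

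### 1.3 A time-scale separation approach

The following informal picture guides the proof. Instability requires multipliers of size $1/\gamma$, so we set $\Lambda=\gamma\lambda$. At this scale the cost is negligible, and (1a) is gradient descent with unit step on $\langle\Lambda,g(\cdot)\rangle$. It is stable while the Hessian of this function is smaller than $2I$. Meanwhile, $\Lambda$ moves on the time scale $\gamma^{-2}$ along a noisy gradient flow of the potential $-\inf_x\langle\Lambda,g(x)\rangle$.

The algorithm fails when the noise pushes $\Lambda$ uphill until the largest Hessian eigenvalue reaches $2$. For quadratic constraints, the potential at such a point is the squared shortest semi-axis of $\{x:\langle\Lambda,g(x)\rangle\le0\}$. This is why a width appears.

We borrow the renewal and time-reversal arguments from Freidlin-Wentzell theory [6], and the use of a Slater point to control multipliers from [13, 17]. The slow limit is identified through the integral inequalities of Bénilan and Brezis [3].

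### 1.4 Organization and notation

*Organization.* Section 2 gives the assumptions and definitions. The results are stated in Sect. 3 and proved in Sect. 4.

*Notation.* We write $z=(x,\lambda)$ for a state, always with $\lambda\ge0$, and set $\omega=(\xi,\zeta)$ and $\nabla g=[\nabla g_1\cdots\nabla g_r]$. A superscript $+$ denotes the next iterate. The symbol $|\cdot|$ is the Euclidean or operator norm. Vector inequalities are componentwise, and symmetric matrices carry the semidefinite order. The letter $C$ denotes constants that are independent of $\gamma$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $\gamma\to0$.

## 2 The framework

### 2.1 Standing assumptions and exit times

**Assumption 1** The data of (2) satisfy the following:

A. $f,g_1,\dots,g_r$ are convex and twice continuously differentiable, with bounded Hessians;

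B. $f$ and $g_1$ are strongly convex;

C. there are $\bar x\in\mathbb R^n$ and $\delta>0$ with $g_i(\bar x)\le-\delta$ for all $i$.

**Assumption 2** At the minimizer $x^\star$ of (2), the gradients of the active constraints are linearly independent.

**Assumption 3** The vectors $\xi^t\sim N(0,\sigma_f^2I)$ and $\zeta^t\sim N(0,\sigma_g^2I)$, $t\in\mathbb N$, are mutually independent. The numbers $\sigma_f>0$ and $\sigma_g\ge0$ do not depend on $\gamma$.

Let $z^\star=(x^\star,\lambda^\star)$ be the unique KKT point. Let $\mathcal A_\gamma$ be the set of states from which the noiseless algorithm converges to $z^\star$. Assumption 2 enters our proofs only through the following consequence of [2, Theorem 1]:

$$\text{every compact set of states lies in }\mathcal A_\gamma\text{ for all sufficiently small }\gamma.\tag{4}$$

For the noisy algorithm, define the *exit time* and the *divergence time* by

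$$\tau_\gamma:=\inf\{t:\ z^t\notin\mathcal A_\gamma\},$$

$$\bar\tau_\gamma:=\inf\{t:\ z^{t+k}\notin\mathcal A_\gamma\text{ and }|x^{t+k}-x^\star|\ge2^k\text{ for all }k\in\mathbb N\}.$$

Before $\tau_\gamma$, switching off the noise would restore convergence. From $\bar\tau_\gamma\ge\tau_\gamma$ on, the error grows at least geometrically.

### 2.2 The dual barrier and the width

Fix symmetric matrices $Q_i$ with $\nabla^2g_i(x)\le Q_i$ for all $x$. We call the constraints *quadratic* if every $g_i$ is a polynomial of degree at most two, and in that case we take $Q_i=\nabla^2g_i$. For $\nu\in\mathbb R^r$, let $Q(\nu):=\sum_i\nu_iQ_i$, and let $q(\nu)$ be its largest eigenvalue. Define

$$U(\nu):=\begin{cases}-\inf_x\langle\nu,g(x)\rangle&\text{if }\nu\ge0,\\+\infty&\text{otherwise,}\end{cases}\qquad B:=\inf\{U(\nu):\ q(\nu)\ge2\}.\tag{5}$$

The width of a set $\mathcal E\subseteq\mathbb R^n$ is $\inf_{|e|=1}\sup_{x,y\in\mathcal E}\langle e,x-y\rangle$. We set

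$$w:=\inf_{\nu\ge0}\operatorname{width}(\mathcal E_\nu),\qquad\mathcal E_\nu:=\{x:\ \langle\nu,g(x)\rangle\le0\}.\tag{6}$$

**Lemma 1** *Let Assumption 1 hold. Then:*

*(a) $U$ is convex, lower semicontinuous and positively homogeneous, and $U(\nu)\ge\delta|\nu|$.*

*(b) $v\in\partial U(\nu)$ if and only if $U(\nu)=\langle\nu,v\rangle$ and $v\le-g(y)$ for some $y$. Such a $v$ exists whenever $\nu\ge0$ and $\nu_1>0$.*

*(c) $0<B<\infty$, and $B=U(\nu^\circ)$ for some $\nu^\circ$ with $q(\nu^\circ)=2$.*

*(d) If the constraints are quadratic, then $B=w^2/4$.*

*Proof* The function $U$ is the support function of the convex set $\{v:\exists y,\ v\le-g(y)\}$, which is closed because $g_1$ is coercive. Together with Assumption 1-C, this gives (a) and the equivalence in (b). If $\nu\ge0$ and $\nu_1>0$, then $\langle\nu,g(\cdot)\rangle$ has a minimizer $y$, and $-g(y)\in\partial U(\nu)$. Item (c) follows from (a), (b) and the positive definiteness of $Q_1$.

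For (d), let $\nu\ge0$. If $Q(\nu)=0$ or $U(\nu)=\infty$, then $\mathcal E_\nu$ contains arbitrarily large balls and has infinite width. Otherwise, for some $x_\nu$,

$$\mathcal E_\nu=\{x:\langle x-x_\nu,Q(\nu)(x-x_\nu)\rangle\le2U(\nu)\}.$$

This set has width $2\sqrt{2U(\nu)/q(\nu)}$. Normalizing to $q(\nu)=2$ gives $w=2\sqrt B$. □

## 3 Main results

In both theorems, the initial condition is arbitrary, deterministic and independent of $\gamma$.

**Theorem 1** *Let Assumptions 1–3 hold. Set $p:=2$ if $\sigma_g>0$, and $p:=4$ if $\sigma_g=0$.*

*(i) For every $\gamma\in(0,1]$, $|z^t|\to\infty$ almost surely.*

*(ii) There exist $c_2>c_1>0$ such that*

$$\lim_{\gamma\to0}\mathbb P\big(e^{c_1/\gamma^p}\le\tau_\gamma\le\bar\tau_\gamma\le e^{c_2/\gamma^p}\big)=1.$$

*If $\sigma_g>0$, every $c_1\in(0,2B/\sigma_g^2)$ is admissible.*

**Theorem 2** *Let Assumptions 1–3 hold with $\sigma_g>0$, and let the constraints be quadratic. Then, in probability,*

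$$\lim_{\gamma\to0}\gamma^2\log\tau_\gamma=\lim_{\gamma\to0}\gamma^2\log\bar\tau_\gamma=\frac{w^2}{2\sigma_g^2}.\tag{7}$$

The cost need not be quadratic in Theorem 2, and $g_2,\dots,g_r$ may be affine. Each $\mathcal E_\nu$ contains the feasible set, so $w$ is at least the width of the feasible set, with equality when $r=1$.

The limit (7) does not depend on the cost, on the size of the gradient noise, or on which constraints are active at $x^\star$. It is also unchanged when the constraints are multiplied by positive constants and $\sigma_g$ is kept fixed. Scaling a constraint up improves its signal-to-noise ratio, but it lowers the multiplier at which (1a) becomes unstable, and the two effects cancel.

Although $\sigma_f$ is absent from (7), the condition $\sigma_f>0$ cannot simply be dropped. In example (3) with $\sigma_f=0$ and $x^0=0$, the primal iterate never moves and $\tau_\gamma=\infty$.

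## 4 Proof of Theorems 1 and 2

Section 4.1 collects the basic inequalities. Sections 4.2 and 4.3 identify a region of convergence and a region of divergence. Section 4.4 describes the motion between them. Sections 4.5 and 4.6 estimate the probability of crossing, and Sect. 4.7 combines the estimates. Assumptions 1–3 and $\gamma\le1$ are in force throughout.

### 4.1 Preliminary definitions

Translate $x$ so that $\bar x=0$. There are $m,b>0$ such that, for all $x$,

$$\nabla^2g_1(x)\ge mI,\qquad g_1(x)\ge m|x|^2-b,\qquad|g(x)|\le b(1+|x|^2).\tag{8}$$

With $\Lambda:=\gamma\lambda$ and $\Phi_t(x):=\gamma f(x)+\langle\Lambda^t,g(x)\rangle$, algorithm (1) becomes

$$x^{t+1}=x^t-\nabla\Phi_t(x^t)-\gamma\xi^t,\qquad\Lambda^{t+1}=\max\{0,\Lambda^t+\gamma^2(g(x^t)+\zeta^t)\}.\tag{9}$$

We define

$$K_1:=1+5/m,\qquad\theta:=\inf\{t:\ \Lambda_1^t\ge K_1\}.$$

Two pathwise inequalities will be used repeatedly. By (8),

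$$\Lambda_1^{k+1}-\Lambda_1^k\ge\gamma^2(m|x^k|^2-b-|\zeta^k|),\qquad|\Lambda^{k+1}-\Lambda^k|\le\gamma^2(b+b|x^k|^2+|\zeta^k|).$$

Summing and using $\Lambda_1^j\ge0$, we get, for all $j\le t$,

$$\gamma^2\sum_{k=j}^{t-1}|x^k|^2+\sum_{k=j}^{t-1}|\Lambda^{k+1}-\Lambda^k|\le C\Big(\Lambda_1^t+\gamma^2\sum_{k=j}^{t-1}(1+|\zeta^k|)\Big).\tag{10}$$

Convexity of $\Phi_t$ and (9) give, for every $y$,

$$\langle\Lambda^t,g(x^t)\rangle\le\langle\Lambda^t,g(y)\rangle+\gamma(f(y)-\min f)+|x^{t+1}-x^t+\gamma\xi^t|\,|x^t-y|.\tag{11}$$

We also need three elementary probability bounds. Let $\mathcal F_t$ be generated by $\omega^0,\dots,\omega^{t-1}$. Suppose $Y_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[e^{aY_k}\mid\mathcal F_k]\le1$ for some $a>0$. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P\Big(\exists j\le N,\ \exists t>j:\ \sum_{k=j}^{t-1}Y_k\ge h\Big)\le(N+1)e^{-ah}.\tag{12}$$

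If $X\sim N(0,\sigma^2I)$ and $S=-S$ is a Borel set, then averaging the density at $h+y$ and $h-y$ gives

$$\mathbb P(X\in h+S)\ge e^{-|h|^2/(2\sigma^2)}\,\mathbb P(X\in S).\tag{13}$$

Finally, projecting $x^{t+1}$ on the direction of its conditional mean gives

$$\mathbb P(|x^{t+1}|\ge R\mid\mathcal F_t)\ge\mathbb P(\gamma\xi_1^0\ge R).\tag{14}$$

### 4.2 Descent on the inner region

**Lemma 2** *There is $\varepsilon_0>0$ such that $\{|z|\le\varepsilon_0/\gamma\}\subseteq\mathcal A_\gamma$ for all small $\gamma$. If $\sigma_g=0$, there is $c>0$ such that $\tau_\gamma\ge e^{c/\gamma^4}$ w.h.p.*

*Proof* Consider a step with $\zeta=0$ from a state with $R\le|z|\le2\varepsilon_0/\gamma$. The numbers $R\ge1$ and $\varepsilon_0\le1$ are chosen below, and until then $C$ does not depend on them. Let

$$L(\cdot):=f(\cdot)+\langle\lambda,g(\cdot)\rangle,\qquad D:=L(0)-L(x)+\langle\nabla L(x),x\rangle\ge0.$$

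Since $L$ is convex with a $C|z|$-Lipschitz gradient, $|\nabla L(x)-\nabla L(0)|^2\le C|z|D$. Hence

$$|\nabla L(x)|^2+|g(x)|^2\le C|z|D+C|z|^2(1+|x|^2).$$

Moreover,

$$\langle x,\nabla L(x)\rangle-\langle\lambda,g(x)\rangle=D+f(x)-f(0)-\langle\lambda,g(0)\rangle\ge D+\delta|\lambda|-C.$$

Expanding the squares in (1), we obtain

$$|z^+|^2-|z|^2\le-2\gamma(D+\delta|\lambda|-C)+2\gamma|x||\xi|+C\gamma^2\big(|z|D+|z|^2(1+|x|^2)+|\xi|^2\big).$$

For small $\varepsilon_0$, the terms containing $D$ have a nonpositive sum. Using $|z^+|-|z|\le(|z^+|^2-|z|^2)/(2|z|)$ and $|\lambda|/|z|\ge1-|x|/R$, we find

$$\frac{|z^+|-|z|}{\gamma}\le-\delta+C\Big(\varepsilon_0+\frac1R\Big)(1+|x|^2)+\frac{|x||\xi|}{|z|}+C\frac{|\xi|^2}{|z|^2}.$$

Let $\kappa:=\min\{1/2,\delta/(2b)\}$ and $W(z):=|z|-\kappa\lambda_1$, so that $|z|/2\le W(z)\le|z|$. By (8), $-\kappa(\lambda_1^+-\lambda_1)\le\gamma(\delta/2-\kappa m|x|^2)$. For large $R$ and small $\varepsilon_0$, Young's inequality therefore gives

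$$W(z^+)-W(z)\le\gamma\Big(-\frac\delta4+C\frac{|\xi|^2}{|z|^2}\Big).\tag{15}$$

Thus a noiseless trajectory starting in $\{|z|\le\varepsilon_0/\gamma\}$ stays in $\{|z|\le2\varepsilon_0/\gamma\}$ until it reaches $\{|z|\le R\}$, which it does in finite time. The first claim follows from (4).

Now let $\sigma_g=0$ and $N:=e^{c/\gamma^4}$. For small $c$, w.h.p. $|\xi^k|\le\varepsilon_0/(8\gamma^2)$ for all $k\le N$. We always have $|z^+-z|\le C\gamma(1+|z|^2)+\gamma|\xi|$. On this event, for small $\varepsilon_0$ and $\gamma$, a step from $\{|z|\le\varepsilon_0/(8\gamma)\}$ therefore lands in $\{|z|\le\varepsilon_0/(3\gamma)\}$.

Suppose $t\le N$ is the first time with $|z^t|>\varepsilon_0/\gamma$. Let $j-1$ be the last earlier time with $|z^{j-1}|\le\varepsilon_0/(8\gamma)$. Then $W(z^t)-W(z^j)\ge\varepsilon_0/(6\gamma)$, so (15) yields

$$\sum_{k=j}^{t-1}\Big(-\frac\delta4+C\gamma^2|\xi^k|^2\Big)\ge\frac{\varepsilon_0}{6\gamma^2}.$$

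For a small constant $a_0>0$ and small $\gamma$, (12) applies with $a=a_0/\gamma^2$. It bounds the probability of this event by $(N+1)e^{-a_0\varepsilon_0/(6\gamma^4)}$, which tends to zero if $c$ is small. □

### 4.3 Divergence on the outer region

For $M\ge4b/m$, define

$$\mathcal D(M,R):=\{z:\ |x|\ge R,\ m\Lambda_1\ge5,\ |\Lambda|\le M\Lambda_1\}.$$

Let $R\ge1+|x^\star|$ be large, depending on $M$ but not on $\gamma$. If $|x|\ge R$ and $|\omega|\le|x|$, then (8) gives

$$\Lambda_1^+-\Lambda_1\ge\tfrac m2\gamma^2|x|^2,\qquad|\Lambda^+-\Lambda|\le2b\gamma^2|x|^2.\tag{16}$$

If in addition $z\in\mathcal D(M,R)$, then

$$|\nabla\Phi(x)|\ge m\Lambda_1|x|-C(1+M\Lambda_1)\ge4|x|.$$

It follows that $|x^+|\ge2|x|$ and $z^+\in\mathcal D(M,R)$. Hence $\mathcal D(M,R)$ is disjoint from $\mathcal A_\gamma$, and

$$z^0\in\mathcal D(M,R)\implies\mathbb P(\bar\tau_\gamma=0)\ge\pi(R):=\mathbb P\big(|\omega^k|\le2^kR\text{ for all }k\big).\tag{17}$$

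These conclusions hold for every larger $R$ as well. Note that $\pi(R)>0$ and that $\pi(R)\to1$ as $R\to\infty$.

The next two lemmas show that divergence follows shortly after time $\theta$.

**Lemma 3** *For every $M\ge4b/m$, we have $\bar\tau_\gamma\le1/\gamma$ w.h.p., uniformly over initial conditions with $\Lambda_1^0\ge K_1$ and $|\Lambda^0|\le M\Lambda_1^0$.*

*Proof* Let $R:=\gamma^{-1/4}$, and let $t_0$ be the first time with $|x^{t_0}|\ge R$. W.h.p., $|\zeta^t|\le R$ for all $t\le1/\gamma$. On this event, each step before $\min\{t_0,1/\gamma\}$ changes $\Lambda$ by at most $C\gamma^{3/2}$, so the total change is $O(\gamma^{1/2})$. If $t_0\le1/\gamma$, then $z^{t_0}\in\mathcal D(2M,R)$, and (17) applies by the strong Markov property. It remains to show that $t_0\le1/\gamma$ w.h.p.

Suppose $t_0>1/\gamma$, and put $y^t:=\nabla\Phi_t(x^t)$. For $t+1\le1/\gamma$, the function $\Phi_t$ is $5$-strongly convex, and $|y^{t+1}-\nabla\Phi_t(x^{t+1})|\le CR\gamma^{3/2}\le\gamma$. Therefore

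$$|y^{t+1}|\ge5|y^t+\gamma\xi^t|-|y^t|-\gamma.\tag{18}$$

Let $\ell:=\lceil2\log_2(1/\gamma)\rceil$, and split the first $\lfloor1/\gamma\rfloor$ steps into blocks of length $\ell+1$, discarding the remainder. Call the block starting at $t$ *successful* if:

- $\xi^t$ has component at least $3$ in the direction of $y^t$ (in a fixed direction if $y^t=0$);
- $|\xi^{t+k}|\le2^k$ for $1\le k\le\ell$.

The conditional probability of success is bounded below by a positive constant, so w.h.p. some block is successful. In that block, (18) gives $|y^{t+k}|\ge3\cdot2^k\gamma$ for $1\le k\le\ell$ by induction. Then $|x^{t+\ell+1}-x^{t+\ell}|\ge2^{\ell+1}\gamma>2R$, which contradicts $t_0>1/\gamma$. □

**Lemma 4** *Fix $z^0$ and $J>0$, and let $N:=e^{J/\gamma^p}$. There is $K$ such that, w.h.p., both of the following hold:*

*(a) $|\Lambda^t|\le K$ for all $t<\theta$ with $t\le N$;*

*(b) if $\theta\le N$, then $\bar\tau_\gamma\le\theta+1/\gamma$.*

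*Proof* In this proof, $C$ is independent of $K$. W.h.p., $|\zeta^k|\le\gamma^{-2}$ for all $k\le N$. On this event, (10) applied to one step gives

$$\gamma^2|x^k|^2+|\Lambda^{k+1}-\Lambda^k|\le C(1+\Lambda_1^{k+1}).\tag{19}$$

The right-hand side is bounded when $k+1<\theta$.

Suppose (a) fails at time $t$, and let $j-1$ be the last earlier time with $|\Lambda^{j-1}|\le K/2$. For large $K$, (19) implies $j\le t-2$ and $|\Lambda^{t-1}|-|\Lambda^j|\ge K/4$.

For $j\le k\le t-2$, (19) also gives $\gamma^2|g(x^k)+\zeta^k|^2\le C(1+|x^k|^2+|\zeta^k|)$. Write $\hat\Lambda^k:=\Lambda^k/|\Lambda^k|$, taken to be a fixed unit vector when $\Lambda^k=0$. Expanding $|\Lambda^{k+1}|^2$ and using (11) with $y=0$, we get

$$\frac{|\Lambda^{k+1}|-|\Lambda^k|}{\gamma^2}\le-\delta+\langle\hat\Lambda^k,\zeta^k\rangle+\frac CK\big(1+|x^k|^2+|x^{k+1}|^2+|\zeta^k|+\gamma^2|\xi^k|^2\big).$$

Sum over $k$ and eliminate the primal terms by (10), using $\Lambda_1^t<K_1$. For large $K$, this yields

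$$\sum_{k=j}^{t-2}Y_k\ge\frac K{8\gamma^2},\qquad Y_k:=-\delta+\langle\hat\Lambda^k,\zeta^k\rangle+\frac CK\big(1+|\zeta^k|+\gamma^2|\xi^k|^2\big).$$

Let $a_0:=\delta/\sigma_g^2$ if $\sigma_g>0$, and $a_0:=1$ otherwise. For all large $K$, uniformly in $\gamma\le1$,

$$\mathbb E\big[\exp(a_0\gamma^{2-p}Y_k)\mid\mathcal F_k\big]\le1.$$

For $\sigma_g>0$, this holds because the expectation tends to $e^{-\delta^2/(2\sigma_g^2)}$ as $K\to\infty$. For $\sigma_g=0$, it follows from $\gamma^{-2}Y_k\le-\delta/2+C|\xi^k|^2/K$. By (12), the probability of such a sum is at most $(N+1)e^{-a_0K/(8\gamma^p)}$. Taking $a_0K>8J$ proves (a).

If (a) holds and $\theta\le N$, then (19) gives $|\Lambda^\theta|\le K+C(1+\Lambda_1^\theta)\le M\Lambda_1^\theta$ for a constant $M$. Lemma 3 and the strong Markov property give (b). □

### 4.4 The slow dynamics

For $\Gamma_0\ge0$ and $u\in L^2(0,T;\mathbb R^r)$, consider

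$$\dot\Gamma\in-\partial U(\Gamma)+u,\qquad\Gamma(0)=\Gamma_0.\tag{20}$$

By Lemma 1, $U$ is proper, convex and lower semicontinuous, and its domain is dense in the orthant. We use the following standard facts [3, Theorems 3.4 and 3.6, Proposition 3.6]. Inclusion (20) has a unique solution that is continuous on $[0,T]$ and locally absolutely continuous on $(0,T]$. Moreover:

**P1.** It is the only continuous function starting at $\Gamma_0$ such that, whenever $s\le s'$ and $v\in\partial U(\nu)$,
$$|\Gamma(s')-\nu|^2\le|\Gamma(s)-\nu|^2+2\int_s^{s'}\langle\Gamma-\nu,u-v\rangle.$$

**P2.** The distance between two solutions with the same input is nonincreasing.

**P3.** If $U(\Gamma_0)<\infty$, then $\dot\Gamma\in L^2$ and $U(\Gamma(s))-U(\Gamma_0)=\int_0^s\langle u-\dot\Gamma,\dot\Gamma\rangle$.

Since $\langle\nu,v\rangle=U(\nu)\ge\delta|\nu|$ for $v\in\partial U(\nu)$, we also have

$$\tfrac{d}{ds}|\Gamma|\le|u|-\delta\qquad\text{a.e. on }\{\Gamma\ne0\}.\tag{21}$$

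In particular, with $u=0$, the solution vanishes from time $|\Gamma_0|/\delta$ on.

The next lemma is deterministic. It shows that (20) describes the algorithm arbitrarily close to the threshold $q=2$.

**Lemma 5** *Fix $T,K>0$ and $\eta\in(0,1)$. Along a sequence $\gamma\to0$, consider solutions of (9) and integers $N\le T/\gamma^2$ such that:*

*(a) $\gamma x^0\to0$ and $\Lambda^0\to\Gamma_0$;*

*(b) $\gamma^2\sum_{t<T/\gamma^2}|\omega^t|^2$ is bounded, and the functions $s\mapsto\zeta^{\lfloor s/\gamma^2\rfloor}$ converge weakly in $L^2(0,T)$ to $u$;*

*(c) $|\Lambda^t|\le K$ and $q(\Lambda^t)\le2-\eta$ for all $t<N$.*

*If $\Gamma$ solves (20), then*

$$\max_{t\le N}\big(\gamma|x^t|+|\Lambda^t-\Gamma(\gamma^2t)|\big)\to0.$$

*Proof* For $t<N$ and small $\gamma$, we have $0\le\nabla^2\Phi_t\le(2-\eta/2)I$. Hence $x\mapsto x-\nabla\Phi_t(x)$ is nonexpansive. Since $|\nabla\Phi_t(0)|$ and $\gamma|\xi^t|$ are bounded, $|x^{t+1}|\le|x^t|+C$.

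Let $H:=\max_{t\le N}|x^t|$. Suppose $\gamma H\ge\varepsilon>0$ along a subsequence. By (a) and the last bound, the number of indices $t\le N-2$ with $|x^t|\ge\varepsilon/(2\gamma)$ tends to infinity. This contradicts the estimate $\gamma^2\sum_{t\le N-2}|x^t|^2\le C$ given by (10). Thus $\gamma H\to0$.

The increments of $\Lambda$ therefore tend to zero uniformly. In particular $\Lambda^N$ is bounded, and (10) gives

$$\gamma^2\sum_{t<N}|x^t|^2+\sum_{t<N}|\Lambda^{t+1}-\Lambda^t|\le C.\tag{22}$$

Put $d^t:=x^{t+1}-x^t$. The Hessian bound and the identity $\nabla\Phi_t(x^t)=-d^t-\gamma\xi^t$ imply

$$\Phi_{t+1}(x^{t+1})\le\Phi_t(x^t)-\frac\eta8|d^t|^2+\frac2\eta\gamma^2|\xi^t|^2+b(1+H^2)|\Lambda^{t+1}-\Lambda^t|.$$

Summing, and using $|\Phi_t(x^t)|\le C(1+H^2)$, gives $\sum_{t<N}|d^t|^2\le C(1+H^2)$. Together with (22), this yields

$$\gamma^2\sum_{t<N}|d^t+\gamma\xi^t|^2+\gamma^4\sum_{t<N}|g(x^t)+\zeta^t|^2\le C\gamma^2(1+H^2)\to0.\tag{23}$$

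Fix $v\in\partial U(\nu)$, and choose $y$ with $g(y)\le-v$ by Lemma 1. Since projection on the orthant is nonexpansive,

$$|\Lambda^{k+1}-\nu|^2\le|\Lambda^k-\nu|^2+2\gamma^2\langle\Lambda^k-\nu,g(x^k)+\zeta^k\rangle+\gamma^4|g(x^k)+\zeta^k|^2.$$

We have $-\langle\nu,g(x^k)\rangle\le U(\nu)=\langle\nu,v\rangle$, and we bound $\langle\Lambda^k,g(x^k)\rangle$ by (11). By (22), (23) and the Cauchy-Schwarz inequality, the error terms sum to $o(1)$. Thus, uniformly in $j\le t\le N$,

$$|\Lambda^t-\nu|^2\le|\Lambda^j-\nu|^2+2\gamma^2\sum_{k=j}^{t-1}\langle\Lambda^k-\nu,\zeta^k-v\rangle+o(1).\tag{24}$$

Given $\varepsilon>0$, take a finite $\varepsilon$-net of $\{\nu\ge0:|\nu|\le K+1\}$ consisting of points where $\partial U$ is nonempty. Applying (24) at the net point nearest to $\Lambda^j$ gives

$$|\Lambda^t-\Lambda^j|\le\varepsilon+\Big(\varepsilon^2+C_\varepsilon\sqrt{\gamma^2(t-j)}+o(1)\Big)^{1/2}.$$

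Hence the linear interpolants of $\gamma^2t\mapsto\Lambda^{\min\{t,N\}}$ are equicontinuous. Every subsequence has a further subsequence along which they converge uniformly and $\gamma^2N$ converges to some $T'$. By (b) and (24), the limit satisfies P1 on $[0,T']$. It therefore equals $\Gamma$ on that interval. □

### 4.5 Bounding the exit time from below

**Lemma 6** *Let $\sigma_g>0$ and fix $z^0$. For every $J\in(0,2B/\sigma_g^2)$, we have $\tau_\gamma>e^{J/\gamma^2}$ w.h.p.*

*Proof* Choose $B'<B$ with $J<2B'/\sigma_g^2$. The set $\{U\le B'\}$ is compact, and $q<2$ on it. Choose $\rho,K>0$ and $\eta\in(0,1)$ such that $|\nu|\le K$ and $q(\nu)\le2-\eta$ on its closed $2\rho$-neighborhood.

Consider an input with $\int|u|^2\le4B'$. By P3, the solution starting at $0$ satisfies $U(\Gamma)\le\frac14\int|u|^2\le B'$. By P2, every solution with $|\Gamma_0|\le\rho$ stays within distance $\rho$ of $\{U\le B'\}$. Choose $T_0$ with $\delta T_0>K+2\sqrt{B'T_0}$. By (21), each such solution vanishes somewhere in every interval of length $T_0$. Set $T:=T_0+2$.

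A *window* is a string of $\lceil T/\gamma^2\rceil$ consecutive noise samples. Divide it into blocks of length $\lceil1/\gamma\rceil$, the last one possibly shorter. Let $\bar\zeta^t$ be the average of $\zeta$ over the block containing $t$. Call the window *good* if

$$\gamma^2\sum|\omega^t|^2\le E,\qquad\gamma^2\sum|\bar\zeta^t|^2\le4B',$$

where $E$ is a large constant.

The variable $\sigma_g^{-2}\sum|\bar\zeta^t|^2$ is chi-squared with $d=O(1/\gamma)$ degrees of freedom. Recall that $\mathbb P(\chi_d^2\ge h)\le(1-2a)^{-d/2}e^{-ah}$ for $0<a<1/2$. So the second condition fails with probability at most $\exp\big(-(2B'/\sigma_g^2+o(1))/\gamma^2\big)$. For large $E$, the same bound holds for the first condition. Hence, w.h.p., all windows starting at times $t\le e^{J/\gamma^2}$ are good.

Let $\mathcal N:=\{z:|x|\le\gamma^{-1/2},\ |\Lambda|\le\rho\}$, which contains the fixed initial condition for small $\gamma$. We claim that, for small $\gamma$, every trajectory that starts in $\mathcal N$ and is driven by a good window satisfies:

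1. $z^t\in\mathcal N$ for some $1\le t\le T/\gamma^2$;
2. $z^t\in\mathcal A_\gamma$ for all $t\le T/\gamma^2$.

The lemma follows by applying this claim at successive returns to $\mathcal N$.

Suppose the claim fails along a sequence $\gamma\to0$. After passing to a subsequence, conditions (a) and (b) of Lemma 5 hold with $|\Gamma_0|\le\rho$. The step functions associated with $\zeta-\bar\zeta$ are bounded in $L^2$ and have zero mean on intervals of vanishing length. They tend weakly to zero, so $\int|u|^2\le4B'$.

Apply Lemma 5 with $N$ equal to the first exit time of $\Lambda$ from the $2\rho$-neighborhood, capped at $\lfloor T/\gamma^2\rfloor$. Its conclusion rules out an exit, so the convergence holds on all of $[0,T]$.

The limit $\Gamma$ vanishes at a point of $[1,T-1]$. Hence the number of indices with $|\Lambda^t|\le\rho$ is at least a positive multiple of $\gamma^{-2}$. By (22), only $O(1/\gamma)$ indices have $|x^t|>\gamma^{-1/2}$. Thus property 1 holds for all small $\gamma$ in the subsequence.

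Property 2 must therefore fail, say at times $t_\gamma$, and we may assume $\gamma^2t_\gamma\to s_0$. Set the noise to zero from $t_\gamma$ on, and repeat the argument on $[0,T+T_0]$. The limiting input is $u\mathbf 1_{[0,s_0]}$, and the limiting solution vanishes at a point of $[T,T+T_0]$. So the noiseless trajectory from $z^{t_\gamma}$ reaches a state with $\gamma|z|=o(1)$. Lemma 2 gives $z^{t_\gamma}\in\mathcal A_\gamma$, a contradiction. □

### 4.6 Crossing the barrier for quadratic constraints

**Lemma 7** *Let $\sigma_g>0$, and let the constraints be quadratic. For every $K>0$ and $J>2B/\sigma_g^2$, there is $T$ such that, for all small $\gamma$ and all initial conditions with $|\Lambda^0|\le K$,*

$$\mathbb P(\theta\le T/\gamma^2)\ge e^{-J/\gamma^2}.$$

*Proof* Fix $\eta\in(0,1)$. We proceed in four stages, restarting the clock at each one. Each stage ends at a hitting time, and all remaining stages count as successful once $\theta$ occurs. The lower bounds on the probabilities multiply by the strong Markov property.

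*Stage 1: reaching a bounded primal state.* With probability at least $1/2$, we have $\gamma^2\sum_{t<\lceil\gamma^{-2}\rceil}|\zeta^t|\le C$. Unless $\theta\le\lceil\gamma^{-2}\rceil$, inequality (10) then provides a time $t<\lceil\gamma^{-2}\rceil$ with $|x^t|+|\Lambda^t|\le K_2$. The constant $K_2$ does not depend on $\gamma$ or $x^0$.

*Stage 2: climbing the potential.* Let $\Theta$ solve (20) with $u=0$ and $\Theta(0)=\nu^\circ$. It vanishes at time $T_1:=|\nu^\circ|/\delta$, and P3 gives $\int_0^{T_1}|\dot\Theta|^2=B$. The reversed path $\Gamma(s):=\Theta(T_1-s)$ satisfies $\dot\Gamma\in\partial U(\Gamma)$, so it solves (20) with input $2\dot\Gamma$.

Precede this input by a zero input of duration $K_2/\delta$. We obtain an input $u$ on an interval $[0,T_2]$, with $\int|u|^2=4B$, that steers every $\Gamma_0\ge0$ with $|\Gamma_0|\le K_2$ to $\nu^\circ$.

Extend $u$ by zero, and let $u^t$ be its average on $[\gamma^2t,\gamma^2(t+1))$. Then $\gamma^2\sum|u^t|^2\le4B$. Over $\lceil T_2/\gamma^2\rceil$ steps, consider the event

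$$\gamma^2\sum_t\big(|\xi^t|^2+|\zeta^t-u^t|^2\big)\le E,\qquad\max_t\Big|\gamma^2\sum_{k\le t}(\zeta^k-u^k)\Big|\le\sqrt\gamma.$$

With $u^t$ replaced by zero, it has probability at least $1/2$ for large $E$ and small $\gamma$, by the inequalities of Markov and Kolmogorov. By (13), the displayed event has probability at least $\frac12\exp(-2B/(\sigma_g^2\gamma^2))$.

On this event, (10) bounds $|\Lambda^t|$ by a constant $K_3$ before $\theta$. Also, any sequence of noise samples from these events satisfies condition (b) of Lemma 5. Suppose that, along a sequence $\gamma\to0$, neither $\theta$ nor $q(\Lambda^t)>2-\eta$ occurred by time $N=\lfloor T_2/\gamma^2\rfloor$. Lemma 5 would give $\Lambda^N\to\nu^\circ$, contradicting $q(\nu^\circ)=2$. So, for small $\gamma$, we reach either $\theta$ or a state with $|\Lambda|\le K_3$ and $q(\Lambda)>2-\eta$.

*Stage 3: passing the threshold.* By convexity, $g_i(x)\ge-C(1+|x|)$. Since $Q_i\ge0$ and $Q_1\ge mI$, (8) gives

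$$Q(g(x))\ge\big(m^2|x|^2-C(1+|x|)\big)I\ge-CI.$$

Hence there is a ball $\mathcal Z\subseteq\mathbb R^r$ of radius one, centered far along the first axis, such that $Q(g(x)+\zeta)\ge I$ for all $x$ and all $\zeta\in\mathcal Z$. The maximum in (9) can only increase components, so

$$\zeta^t\in\mathcal Z\implies Q(\Lambda^{t+1})\ge Q(\Lambda^t)+\gamma^2I.\tag{25}$$

Write $\mathbb P(\zeta^0\in\mathcal Z)=e^{-c_0}$, where $c_0$ does not depend on $\eta$. Require $\zeta^t\in\mathcal Z$ for $\lceil3\eta/\gamma^2\rceil$ steps. This has probability at least $e^{-c_0-3c_0\eta/\gamma^2}$, and it forces $q(\Lambda^t)\ge2+\eta$ for all $t\ge2\eta/\gamma^2$ within the stage. Unless $\theta$ occurs, (10) shows that at one of these times

$$q(\Lambda)\ge2+\eta,\qquad|x|+|\Lambda|\le K_4,\tag{26}$$

with $K_4$ independent of $\gamma$.

*Stage 4: exciting the unstable mode.* We show that, for small $\gamma$, $\mathbb P(\theta\le1/\gamma)\ge e^{-\eta/\gamma^2}$ uniformly over initial conditions satisfying (26). By compactness, it suffices to prove this eventually along any sequence $\gamma\to0$ with $(x^0,\Lambda^0)\to(x_\infty,\Lambda_\infty)$.

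Write the primal update as

$$x^{t+1}=-G_tx^t+\psi^t,\qquad G_t:=Q(\Lambda^t)-I,\qquad\psi^t:=-\nabla g(0)\Lambda^t-\gamma\nabla f(x^t)-\gamma\xi^t.$$

Let $G:=Q(\Lambda_\infty)-I$ and $S(x):=-Gx-\nabla g(0)\Lambda_\infty$. The eigenvalues of $G$ are at least $-1$, and the largest one, $\beta$, is at least $1+\eta$. Diagonalizing $G$ shows that, for $y$ outside a proper affine subspace, $(-\beta)^{-k}S^k(y)$ converges to a nonzero eigenvector for $\beta$. Choose $h$ with $|h|^2\le\eta\sigma_f^2$ such that $y:=S(x_\infty)-h$ lies outside this subspace.

Consider the event

$$|\xi^0-h/\gamma|\le1,\qquad|\xi^t|\le1\ \ (1\le t\le1/\gamma),\qquad\zeta^t\in\mathcal Z\ \ (0\le t\le1/\gamma).$$

By (13), its probability is at least $\exp(-\eta/(2\gamma^2)-C/\gamma)$, which exceeds $e^{-\eta/\gamma^2}$ for small $\gamma$. Suppose that $\theta>1/\gamma$ at a point of this event. By (10), there is a constant $C_1$ with

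$$\gamma|x^t|+|G_t|+|\psi^t|\le C_1\qquad\text{for }t\le1/\gamma-1.\tag{27}$$

Let $\varrho_t:=\langle x^t,G_tx^t\rangle/|x^t|^2$. If $\varrho_t\ge1$, then $|G_tx^t|\ge\varrho_t|x^t|$. Since $G_t\ge-I$, we also have

$$\langle G_tx^t,(G_t-\varrho_tI)G_tx^t\rangle=\langle x^t,(G_t-\varrho_tI)^2(G_t+\varrho_tI)x^t\rangle\ge0.$$

So the Rayleigh quotient of $G_t$ at $-G_tx^t$ is at least $\varrho_t$. Adding $\psi^t$ changes this quotient by at most $4|G_t||\psi^t|/|G_tx^t|$, and $G_{t+1}\ge G_t$ by (25). Therefore, if $\varrho_t\ge1$ and $|x^t|>C_1$,

$$\varrho_{t+1}\ge\varrho_t-\frac{4C_1^2}{|x^t|},\qquad|x^{t+1}|\ge\varrho_t|x^t|-C_1.\tag{28}$$

Choose $R\ge8C_1/\eta$ so large that $4C_1^2R^{-1}\sum_{j\ge0}(1+\eta/8)^{-j}\le\eta/4$. For each fixed $k$, we have $(x^{k+1},\Lambda^{k+1})\to(S^k(y),\Lambda_\infty)$ uniformly on the event. Hence there is a fixed time $t_0$ at which $\varrho_{t_0}\ge1+\eta/2$ and $|x^{t_0}|\ge R$ for all small $\gamma$. Induction in (28) gives

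$$\varrho_{t_0+j}\ge1+\eta/4,\qquad|x^{t_0+j}|\ge R(1+\eta/8)^j.$$

This contradicts (27) after $O(\log(1/\gamma))$ steps. Thus $\theta\le1/\gamma$ on the event.

The four stages last $O(\gamma^{-2})$ steps in total. They all succeed with probability at least

$$\frac{e^{-c_0}}4\exp\Big(-\frac{2B/\sigma_g^2+(3c_0+1)\eta}{\gamma^2}\Big).$$

Choosing $\eta$ small proves the lemma. □

### 4.7 Transience and lifetime

*Proof of Theorem 1 (i).* Fix $\gamma\le1$ and a compact set of states. Let $M:=5b/m$, and let $R$ be as in (17). By (16), there is $R'\ge R$ such that, from this compact set, the conditions

$$|\zeta^0|\le1,\qquad|\zeta^1|\le1,\qquad|x^1|\ge R',\qquad|x^2|\ge R$$

imply $z^2\in\mathcal D(M,R)$. By (14) and (17), the probability of $|x^t|\to\infty$ is therefore bounded away from zero on the compact set. By Lévy's zero-one law, almost every trajectory that visits this set infinitely often satisfies $|x^t|\to\infty$. No trajectory does both, so every compact set is almost surely visited only finitely often. □

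*Proof of Theorem 1 (ii).* The lower bound is Lemma 2 if $\sigma_g=0$, and Lemma 6 if $\sigma_g>0$.

For the upper bound, start from any state. If $\sigma_g>0$, the event that $\zeta_1^t\ge b+1$ for $\lceil K_1/\gamma^2\rceil$ consecutive steps forces $\Lambda_1\ge K_1$. It has probability at least $e^{-C/\gamma^2}$. If $\sigma_g=0$, the event $m\gamma^2|x^1|^2\ge K_1+b$ forces $\Lambda_1\ge K_1$ after two steps. By (14), it has probability at least $e^{-C/\gamma^4}$. In either case, repeated trials give $\theta\le e^{2C/\gamma^p}$ w.h.p., and Lemma 4 (b) completes the proof. □

*Proof of Theorem 2.* Let $J'>J>2B/\sigma_g^2$. Take $K$ from Lemma 4 applied with $J'$, and then take $T$ from Lemma 7. Divide $[0,e^{J'/\gamma^2}]$ into $n_\gamma$ complete blocks of length $\lceil T/\gamma^2\rceil$.

Consider the event that $\theta>e^{J'/\gamma^2}$ and that $|\Lambda|\le K$ at the start of every block. By Lemma 7 and the Markov property, its probability is at most $(1-e^{-J/\gamma^2})^{n_\gamma}$, which tends to zero. Lemma 4 now gives $\bar\tau_\gamma\le e^{J'/\gamma^2}+1/\gamma$ w.h.p.

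Lemma 6 provides the matching lower bound on $\tau_\gamma\le\bar\tau_\gamma$. Both limits in (7) therefore equal $2B/\sigma_g^2$, which is $w^2/(2\sigma_g^2)$ by Lemma 1 (d). □

## 5 Conclusions

Under Assumptions 1–3, the semiglobal stability established in [2] survives Gaussian noise for a finite but very long time. The logarithm of this time has order $\gamma^{-4}$ when the constraints are evaluated exactly, and order $\gamma^{-2}$ when they are not. In the second case, for quadratic constraints, the leading constant depends only on the constraint noise and on the width (6).

We have not identified the leading constant for exact constraint evaluations or for nonquadratic constraints. The proofs also rely on one strongly convex constraint, through (10) and the construction of the outer region. Removing that requirement, and treating the distributed algorithms of [10, 14], remain open.
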